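\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\norm}[1]{\|#1\|}
\DeclareMathOperator{\Int}{int}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\ord}{ord}

\title{\bf Safe Regions of Attraction for Invertible Discrete-Time Systems: Invariant Balls and Unavoidable Loops}
\author{Claude}
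\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Certified estimates of a safe (state-constrained) domain of attraction are usually compact invariant sublevel sets of a Lyapunov or Zubov function. In continuous time, such estimates can be taken contractible. In this work, we ask whether a discrete-time safe domain of attraction that is diffeomorphic to $\R^n$ can be exhausted by invariant topological balls. We consider smooth invertible systems on $\R^n$, $n\ge2$, with an exponentially stable equilibrium. We first show that invariant balls fill any compact part of a connected safe domain up to arbitrarily small volume, and that in the plane the answer is yes. We then show that the answer is no in every dimension $n\ge3$. For every orientation-preserving system and every integer $L\ge1$, we construct a compact smooth obstacle for which the safe domain is diffeomorphic to $\R^n$, yet every compact subset that is invariant under $m$ steps and contains a certain fixed compact set has first Betti number at least $\max\{L-m,0\}$. This bound is attained for every $m$. For these obstacles with $L\ge2$, the solution of the state-constrained Zubov equation has infinitely many critical points inside the safe domain, whichever smooth weights are used.
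\end{abstract}

\noindent\textbf{Keywords:} safety, domains of attraction, Zubov's equation, finite-step Lyapunov functions, invariant sets, wild knots

\section{Introduction}

The safe domain of attraction (DOA) of an equilibrium consists of the states whose trajectories converge to it without leaving a prescribed safe set. In practice it is estimated from within by compact invariant sets, called safe regions of attraction (ROAs). In this paper, we study which shapes these estimates can have in discrete time.

Serry, Li, Zhou, Zhang, and Liu \cite{source} characterized the discrete-time safe DOA by a Zubov equation in which the constraints enter through a barrier weight. The sublevel sets of its solution are safe ROAs that exhaust the safe DOA, and a neural approximation of the solution can be formally verified. Backward reachability gives another exhaustion \cite{serryliu}, and value-function methods have since been developed for uncertain and controlled systems \cite{robust,controlled}. The weights in \cite{source} are almost arbitrary, which raises a question. If the safe DOA is topologically a ball, can the weights be chosen so that the Zubov function is a single well, with balls as sublevel sets? If not, can any other certificate achieve this?

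For smooth flows, a smooth proper strict Lyapunov function has a single critical point and contractible sublevel sets \cite{wilson}; see \cite{gsw,kvalheim} for sharper statements. Constraints do not change this, because slowing down the vector field turns the safe DOA into an ordinary DOA \cite{mengliu}. This single-well shape is built into several neural Lyapunov architectures \cite{manek,polarnet,jongeneel}. For an invertible map without constraints, the preimages of a small invariant ellipsoid are invariant balls that exhaust the DOA. Among invertible systems, a negative answer therefore needs both discrete time and constraints.

In this work, we answer the question for smooth diffeomorphisms of $\R^n$ with an exponentially stable equilibrium. If $n\ge2$ and the safe DOA is connected, invariant balls fill any compact part of it up to arbitrarily small volume (Theorem~\ref{thm:volume}). If $n=2$ and it is also simply connected, it carries a proper Lyapunov function whose sublevel sets are discs (Theorem~\ref{thm:plane}). Our main result, Theorem~\ref{thm:main}, concerns $n\ge3$. For every orientation-preserving system and every $L\ge1$, there is a compact obstacle for which the safe DOA is diffeomorphic to $\R^n$, while all sufficiently large compact safe ROAs contain at least $L-1$ independent loops. Relaxing invariance to invariance under $m$ steps, as in finite-step Lyapunov theory \cite{bobiti}, lowers the minimum to exactly $\max\{L-m,0\}$. When $L\ge2$, every proper $C^1$ Lyapunov function on this safe DOA has infinitely many critical points.

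The closest earlier work that we know is in Morse--Smale dynamics. Pixton \cite{pixton} realized a wild arc of Fox--Artin type \cite{foxartin} as a separatrix of a diffeomorphism of the $3$-sphere, and showed that this forces additional critical points on Morse Lyapunov functions. The least number of critical points was determined for certain families in \cite{glp,medvedev}. We borrow from this line of work the idea of lifting a knot from the orbit space of a contraction. There, the knot is attached to a saddle in dimension three, finitely many additional critical points suffice, and the basin of each sink is still exhausted by invariant balls. Here, the dynamics may be linear, the dimension is any $n\ge3$, and infinitely many critical points are forced. Other topological differences between flows and maps, concerning the attractors themselves, are studied in \cite{gabites}.

Several of our tools are classical. The curves are modelled on Mazur's \cite{mazur}, and they are carried to higher dimensions by Artin's spinning \cite{artin}. Affine representations of knot groups go back to Burde and de Rham \cite{burde,derham}. The final dimension count is an elementary form of the comparison between Newton and Hodge polygons \cite{katz}. The new step is to show that the invariance of a safe ROA limits how fast such a representation can degenerate.

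The paper proceeds as follows. Sections~\ref{sec:notation} and~\ref{sec:setup} fix the notation and the problem. Sections~\ref{sec:volume} and~\ref{sec:plane} contain the positive results. Section~\ref{sec:obstacle} constructs the obstacle for a linear system, and Sections~\ref{sec:lower} and~\ref{sec:upper} prove matching bounds for it. Section~\ref{sec:general} passes to general systems and to Zubov functions. Section~\ref{sec:examples} gives three examples, and Section~\ref{sec:conclusion} concludes.

\section{Notation and Preliminaries}\label{sec:notation}

We write $\Z_+=\{0,1,\dots\}$ and $\mathbb N=\{1,2,\dots\}$. The Euclidean norm is $\norm{\cdot}$, the closed unit ball of $\R^n$ is $\B_n$, and $\Sph^{k}=\partial\B_{k+1}$. We identify $\Sph^n$ with $\R^n\cup\{\infty\}$. A \emph{ball} in $\R^n$ is a set homeomorphic to $\B_n$, and Euclidean balls are called \emph{round}. Smooth means $C^\infty$, and $\vol$ is Lebesgue measure. A set $S$ is \emph{invariant} under $f$ if $f(S)\subseteq S$. A real function is \emph{proper} if its sublevel sets are compact. Homology is singular with rational coefficients, and $b_1(S)=\dim H_1(S)$ counts the independent loops of $S$.

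We use the following two facts.
\begin{itemize}
\item[(F1)] The complement in $\Sph^n$ of a set homeomorphic to $\B_k$ has the homology of a point. The complement of a set homeomorphic to $\Sph^{n-2}$ has the homology of a circle \cite[Prop.~2B.1]{hatcher}.
\item[(F2)] Let $\hat Y\to Y$ be a regular covering with group $\Z$, generated by $\Delta$. The spaces need not be connected. Then the kernel of $H_1(\hat Y)\to H_1(Y)$ is the image of $\Delta_*-1$ \cite{milnor}.
\end{itemize}

Let $R=\Q[[t]]$ be the ring of formal power series and $\mathbb K=\Q((t))$ its field of fractions. For $u\in\mathbb K\setminus\{0\}$, $\ord u$ is the lowest exponent of $t$ in $u$.

\section{Problem Setup}\label{sec:setup}

We study the system
\begin{equation}\label{eq:system}
x_{k+1}=f(x_k),\qquad k\in\Z_+,
\end{equation}
together with an open safe set $\mathcal X\subseteq\R^n$ containing the origin.

\begin{assumption}\label{ass}
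The map $f$ is a smooth diffeomorphism of $\R^n$, $n\ge2$, with $f(0)=0$, and $Df(0)$ has spectral radius less than one.
\end{assumption}

This assumption is in force throughout. The DOA and the safe DOA are
\[
\D_0=\{x: f^k(x)\to0\},\qquad \D=\{x\in\D_0: f^k(x)\in\mathcal X\ \ \forall k\in\Z_+\}.
\]
For $m\in\mathbb N$, an \emph{$m$-step safe ROA} is a set $S\subseteq\D$ with $0\in\Int S$ and $f^m(S)\subseteq S$. The case $m=1$ gives the safe ROAs of \cite{source}.

The value functions of \cite{source} are
\begin{equation}\label{eq:value}
\V(x)=\sum_{k=0}^\infty\gamma(f^k(x))\,\alpha(f^k(x)),\qquad \W=1-\exp(-\V).
\end{equation}
The weights are called \emph{admissible} if they satisfy the following conditions. The function $\alpha$ is continuous and lies between two positive multiples of $\norm{x}^2$. The function $\gamma$ is continuous and bounded below by a positive constant on $\mathcal X$, tends to $\infty$ at $\partial\mathcal X$, and equals $\infty$ outside $\mathcal X$. Smooth admissible weights always exist: take $\alpha=\norm{x}^2$ and $\gamma=1+1/g$, where $g\ge0$ is smooth with zero set $\R^n\setminus\mathcal X$.

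It is proved in \cite{source} that $\D$ is open and invariant, that $\W$ is continuous on $\R^n$, and that $\D=\{\W<1\}$. Moreover, $\V=\gamma\alpha+\V\circ f$, and $\W$ solves the Zubov equation
\[
\W-\W\circ f=(1-e^{-\gamma\alpha})(1-\W\circ f).
\]

\begin{lemma}\label{lem:value}
For $0<c<\infty$, the set $\{\V\le c\}$ is a compact safe ROA. If $\gamma$ and $\alpha$ are smooth on $\mathcal X$, then $\V$ is smooth on $\D$.
\end{lemma}
\begin{proof}
The set is closed because $\W$ is continuous, bounded because $\V\ge\gamma\alpha$, and invariant because $\V\circ f\le\V$. In a suitable norm, $\norm{Df}\le\lambda<1$ on a small invariant neighborhood of the origin. Differentiating $f^{k+1}=f\circ f^k$ and inducting on $j\ge2$ gives
\[
\norm{D^jf^{k+1}}\le\lambda\norm{D^jf^k}+O(\lambda^{2k}),
\]
so $\norm{D^jf^k}=O(\lambda^k)$ there. Every compact subset of $\D$ enters this neighborhood in finitely many steps. Hence \eqref{eq:value} can be differentiated termwise.
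\end{proof}

Let $\mathfrak b_m(\D)$ be the least $b\in\Z_+\cup\{\infty\}$ such that every compact subset of $\D$ lies in a compact $m$-step safe ROA $S$ with $b_1(S)\le b$. If invariant balls exhaust $\D$, then $\mathfrak b_1(\D)=0$. Our aim is to decide whether $\mathfrak b_m(\D)$ must vanish when $\D$ is diffeomorphic to $\R^n$.

\section{Approximating the DOA in Volume}\label{sec:volume}

In this section, we show that there is no obstruction if accuracy is measured by volume alone.

Fix a local quadratic Lyapunov function $V_P$ and a small sublevel ellipsoid $B_0\subseteq\D$, so that $f(B_0)\subseteq\Int B_0$. Let $\mathcal H$ be the group of homeomorphisms of $\D_0$ that commute with $f$. A \emph{standard ball} is a set $B=\Psi(B_0)$ with $\Psi\in\mathcal H$. It satisfies $f(B)\subseteq\Int B$, and $V_P\circ\Psi^{-1}$ is a strict Lyapunov function on it.

A compact set $Q\subseteq\D_0\setminus\{0\}$ is \emph{wandering} if the sets $f^j(Q)$, $j\in\Z$, are pairwise disjoint. Every point of $\D_0\setminus\{0\}$ has a wandering neighborhood. A homeomorphism $\Phi$ supported in a wandering set $Q$ has a \emph{periodic extension}, equal to $f^j\circ\Phi\circ f^{-j}$ on $f^j(Q)$ and to the identity elsewhere. The extension belongs to $\mathcal H$, because the sets $f^j(Q)$ are locally finite in $\D_0\setminus\{0\}$ and shrink to the origin as $j\to\infty$.

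\begin{lemma}\label{lem:engulf}
Let $U\subseteq\D$ be open, connected, and invariant, with $B_0\subseteq U$. Let $p_1,\dots,p_r\in U\setminus\{0\}$ lie on distinct two-sided orbits. Then some standard ball $B\subseteq U$ contains these points in its interior.
\end{lemma}
\begin{proof}
We use induction on $r$, starting from $B_0$ for $r=0$. Remove from $U$ the origin and the orbits of $p_1,\dots,p_{r-1}$. The remaining set $U'$ is open, and it is connected since $n\ge2$. Let $G$ be the set of $p\in U'$ such that some standard ball in $U$ contains $p_1,\dots,p_{r-1},p$ in its interior. This set is open and nonempty, so it suffices to show that it is closed in $U'$.

Let $p\in U'\cap\overline G$, and let $Q\subseteq U'$ be a wandering round ball centered at $p$. There is a standard ball $B\subseteq U$ that meets $\Int Q$ and contains $p_1,\dots,p_{r-1}$ in its interior. Suppose that $p\notin\Int B$. The segment from $p$ to a nearest point of $B$ lies in $\Int Q$ and avoids $\Int B$. It therefore has a compact convex neighborhood $Q'\subseteq Q$ that avoids $f(B)$.

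Choose a homeomorphism supported in $Q'$ that sends a point of $\Int B$ to $p$, and let $\Phi$ be its periodic extension. For $j\ge1$, the set $f^{-j}(Q')$ avoids $B$. For $j\ge0$, the set $f^j(Q')$ lies in $U$. Hence $\Phi(B)\subseteq U$. Since $\Phi$ fixes $p_1,\dots,p_{r-1}$, we have $p\in G$.
\end{proof}

\begin{theorem}\label{thm:volume}
Suppose that $\D$ is connected. For every compact $K\subseteq\D$ and every $\varepsilon>0$, there is a standard ball $B\subseteq\D$ with $\vol(K\setminus B)<\varepsilon$.
\end{theorem}
\begin{proof}
For large $c$, the component $U$ of $\{\V<c\}$ through the origin contains $K\cup B_0$. It is invariant. Choose $c$ so that $\{\V=c\}$, and hence $\partial U$, is a null set. Choose $N$ with $\overline U\subseteq f^{-N}(\Int B_0)$.

Let $A=\Int B_0\setminus f(B_0)$. The disjoint sets $f^j(A)$, $j\ge-N$, cover $U$ up to a null set. The formula
\[
\mu(E)=\vol\Big(\bigcup_{j\ge-N}f^j(E)\Big)
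\]
defines a finite absolutely continuous measure on $A$. By Vitali's covering theorem, there are finitely many disjoint round balls $Q_i\subseteq A\setminus\bigcup_{j=1}^Nf^j(\partial U)$, and smaller concentric balls $Q_i'$, with $\mu(A\setminus\bigcup_iQ_i')<\varepsilon$.

Each $f^j(Q_i)$, $j\in\Z$, avoids $\partial U$, so it is contained in $U$ or disjoint from it. Let $j_i$ be the least $j$ with $f^j(Q_i)\subseteq U$, and let $p_i$ be the image of the center of $Q_i$ under $f^{j_i}$. Apply Lemma~\ref{lem:engulf} to these points to obtain $B\subseteq U$. Then $f^{-j_i}(B)$ contains a small round ball concentric with $Q_i$. Expand it onto $Q_i'$ by a radial homeomorphism supported in $Q_i$. Do this for all $i$, and let $\Phi$ be the periodic extension.

We have $\Phi(U)=U$. The standard ball $\Phi(B)\subseteq U$ contains $f^{j_i}(Q_i')$, and by invariance it contains $f^j(Q_i')$ for all $j\ge j_i$. Therefore $\vol(U\setminus\Phi(B))\le\mu(A\setminus\bigcup_iQ_i')<\varepsilon$.
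\end{proof}

These balls may have thin slits that reach deep into $\D$. The rest of the paper concerns estimates that contain a given compact set entirely, as the high sublevel sets of $\W$ do.

\section{Planar Systems}\label{sec:plane}

In this section, we show that in the plane the holes of the sublevel sets can simply be filled.

\begin{theorem}\label{thm:plane}
Let $n=2$, and let $\D$ be connected and simply connected. Then there is a smooth, proper, positive definite function $V$ on $\D$ with $V(f(x))<V(x)$ and $\nabla V(x)\ne0$ for all $x\ne0$. Its sublevel sets at positive levels are discs. In particular, $\mathfrak b_1(\D)=0$.
\end{theorem}
\begin{proof}
Take $\alpha=\norm{x}^2$ and a smooth admissible $\gamma\ge1$. Since $\V\ge\norm{x}^2$, the origin is a nondegenerate minimum. For small $c_0>0$, the set $\{\V\le c_0\}$ is thus a disc with no other critical point. Choose $\eta\in(0,c_0/2)$ such that $\norm{x}^2\ge\eta$ wherever $\V\ge c_0/2$. By Sard's theorem, there are regular values $c_0<c_1<\cdots$ tending to $\infty$ with $c_{k+1}-c_k<\eta$. Then $f(\{\V\le c_{k+1}\})\subseteq\{\V<c_k\}$.

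Let $C_k$ be the component of $\{\V\le c_k\}$ through the origin. We have $C_k\subseteq\Int C_{k+1}$ and $f(C_{k+1})\subseteq\Int C_k$, and these sets cover the connected set $\D$. Let $D_k$ be the closed disc bounded by the outer boundary curve of $C_k$. It lies in $\D$ by simple connectivity. A planar disc whose boundary lies in the interior of another disc lies in that interior. Hence
\[
D_k\subseteq\Int D_{k+1},\qquad f(D_{k+1})\subseteq\Int D_k .
\]

Set $V=\V$ on $D_0$. Each $D_{k+1}\setminus\Int D_k$ is a smooth annulus. On it, choose $V$ without critical points, running from $c_k$ to $c_{k+1}$ and agreeing with $\V$ near the two boundary curves. For $x\in D_{k+1}\setminus D_k$, we obtain $V(f(x))<c_k<V(x)$.
\end{proof}

\section{A Knotted Obstacle}\label{sec:obstacle}

In this section and the next two, we fix $n\ge3$, $L\in\mathbb N$, and
\[
f(x)=x/2 .
\]

\subsection{A periodic curve}

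Give the cylinder $\B_2\times\R$ the coordinates $(w,h)$, and call $h$ the height. We describe a curve in its interior by a diagram whose strand positions are numbered from left to right. Let $\sigma_i$ be the crossing in which, reading upward, the strand in position $i$ passes in front of the strand in position $i+1$. Start with $2L+1$ strands at height $0$, and perform the following moves before height $1$.
\begin{itemize}
\item[(M1)] Create two strands in positions $2L+2$ and $2L+3$, joined at a local minimum.
\item[(M2)] Apply the pure braid $\sigma_2\cdots\sigma_{2L}\,\sigma_{2L+1}^2\,\sigma_{2L}^{-1}\cdots\sigma_2^{-1}$, read from left to right. Thus strand $2$ passes in front of its neighbors, encircles strand $2L+2$, and returns.
\item[(M3)] Join strands $1$ and $2$ at a local maximum, and slide the others two positions to the left.
\end{itemize}
Repeat these moves between all consecutive integer heights. Take the strands smooth, and vertical near integer heights.

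Start from position $2L+1$ at height $0$. The curve climbs through positions $2L-1,\dots,3,1$ at heights $1,\dots,L$. It then turns and descends through positions $2,4,\dots,2L$ at heights $L,\dots,1$. It turns again and reaches position $2L+1$ at height $1$. This circuit uses each position once, so the strands form a single line. Parametrize it by $\ell\colon\R\to\B_2\times\R$ so that $\ell(s+1)$ is $\ell(s)$ raised by one.

Let $s_i$ be the parameter of position $i$ at height $0$. The circuit gives
\[
s_{2L+1}<s_{2L-1}+1<\dots<s_1+L<s_2+L<s_4+L-1<\dots<s_{2L}+1<s_{2L+1}+1 .
\]
It follows that $s_1<s_2<\dots<s_{2L+1}$, and that
\begin{equation}\label{eq:spread}
s_{2j+1}<s_1+j\quad(1\le j\le L),\qquad s_{2j+2}>s_1+j\quad(1\le j<L).
\end{equation}
The height of $\ell(s)$ is nonpositive exactly for $s$ in
\begin{equation}\label{eq:I}
I=(-\infty,s_1]\cup\bigcup_{i=1}^L[s_{2i},s_{2i+1}].
\end{equation}
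Choose a thin tubular neighborhood $e\colon\R\times\R^2\to\Int\B_2\times\R$ with $e(s,0)=\ell(s)$ and with the same periodicity as $\ell$. We make its cross sections horizontal near integer heights, so that $e(s,v)$ has nonpositive height exactly when $s\in I$.

\subsection{The obstacle and its safe DOA}

For $y\in\Sph^{n-3}$, define
\[
\Xi(w,h,y)=2^h\big(w,\sqrt{1-\norm{w}^2}\,y\big)\in\R^n,\qquad \iota(y,s,v)=\Xi(e(s,v),y).
\]
We make one exception. When $n=3$ and $y=-1$, we replace $e$ by the straight tube
\[
(s,v)\mapsto\Big(\frac{v}{2\sqrt{1+\norm{v}^2}},\,s-s_1\Big).
\]
Its core becomes the negative $x_3$-axis, and for it the set $I$ is replaced by $(-\infty,s_1]$.

The map $\iota$ is an open embedding into $\R^n\setminus\{0\}$. We call its image the \emph{tube} and use $(y,s,v)$ as coordinates there. In these coordinates, $f$ is the shift $s\mapsto s-1$.

Choose a convex body of revolution $C\subseteq\R\times\R^2$ about the $s$-axis, with smooth boundary, such that $[0,1]\times\B_2\subseteq C\subseteq[-\frac12,\frac32]\times\B_2$. Define
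\begin{equation}\label{eq:obstacle}
\mathcal O=\iota(\Sph^{n-3}\times C),\qquad\mathcal X=\R^n\setminus\mathcal O .
\end{equation}
For $n=3$, the obstacle is a union of two disjoint smooth balls. The complement of the safe DOA is
\[
\bigcup_{k\ge0}f^{-k}(\mathcal O)=\iota(\Sph^{n-3}\times C^+),\qquad C^+=\{(s,v):\norm{v}\le1,\ s\ge\kappa(v)\},
\]
where $\kappa\colon\B_2\to[-\frac12,0]$ is continuous.

\begin{prop}\label{prop:trivial}
There is a diffeomorphism $\D\to\R^n$ that is the identity near the origin.
\end{prop}
\begin{proof}
Let $\varrho$ be the distance to $C^+$ in $\R^3$. Choose a smooth $\psi\ge0$ on $\R^3\setminus C^+$ with $\psi=0$ where $\varrho\ge1$ and $\psi\ge1/\varrho$ where $\varrho\le\frac12$. Consider
\[
(s,v)\mapsto\Big(s+\int_{-\infty}^s\psi(s',v)\,ds',\ v\Big).
\]
The first component has $s$-derivative at least one. For $\norm{v}\le1$, it tends to $\infty$ as $s\uparrow\kappa(v)$, because $\varrho\le\kappa(v)-s$. The map is therefore a diffeomorphism $\R^3\setminus C^+\to\R^3$. It is the identity outside $\{s\ge-\frac32,\ \norm{v}\le2\}$. The corresponding part of the tube is closed in $\R^n$ and avoids the origin, so we can extend by the identity.
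\end{proof}

For an interval $J\subseteq[-\infty,\infty]$, let $\Gamma_J=\{s\in J,\ v=0\}$, where $s=-\infty$ stands for the origin and $s=\infty$ for the point $\infty\in\Sph^n$. The set $\Gamma=\Gamma_{[-\infty,\infty]}$ is the suspension of $\Sph^{n-3}$, so it is homeomorphic to $\Sph^{n-2}$. Likewise, $\Gamma_{[-1,\infty]}$ is homeomorphic to $\B_{n-2}$. Put
\[
\Omega=\Sph^n\setminus\Gamma,\qquad K_0=\Gamma_{[-\infty,-1]}.
\]
Then $f(\Omega)=\Omega$, the set $K_0$ is a compact subset of $\D$, and $\D$ avoids $\Gamma_{[0,\infty]}$.

\section{Loops in Safe ROAs}\label{sec:lower}

In this section, we prove the lower bound by evaluating the loops of a safe ROA in an affine representation.

\subsection{An affine representation}

Consider the equation
\begin{equation}\label{eq:z}
z\big(1+z-(2+z)t^L+t^{2L+1}\big)=(1+z^2)(1-t)\,t^L .
\end{equation}
At $t=0$, it has the simple root $z=0$. By Hensel's lemma, it has a solution $z\in tR$, which we fix. The bracket on the left is then a unit of $R$, so
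\[
\ord z=L .
\]
Put $q=1+z$ and $T=1/t$. The \emph{multiplier} of an affine map of $\mathbb K$ is its linear coefficient, and products of affine maps denote composition.

Let $E=(\B_2\times\R)\setminus\ell(\R)$. We base $\pi_1(E)$ on the vertical boundary line in front of the diagram. Lowering the height by one preserves this line and induces an automorphism $f_\#$ of $\pi_1(E)$.

We use the Wirtinger presentation in its braid form \cite{bz}. The generators are the meridians of the strands in horizontal discs, oriented so that the product of two neighbors encircles both. At $\sigma_i$ and at $\sigma_i^{-1}$, the meridians in positions $i,i+1$ change by
\begin{equation}\label{eq:hurwitz}
(g,g')\mapsto(gg'g^{-1},g)\qquad\text{and}\qquad(g,g')\mapsto(g',g'^{-1}gg'),
\end{equation}
respectively. At an extremum, the two meridians are inverse to each other. There are no other relations. The same description applies to the part of $E$ below any integer height.

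\begin{lemma}\label{lem:rep}
There are a homomorphism $\rho$ from $\pi_1(E)$ to the affine group of $\mathbb K$ and an affine map $\tau$ with multiplier $T$ such that:
\begin{enumerate}
\item each meridian is sent to a map with multiplier $q$ or $q^{-1}$;
\item $\rho(f_\#\lambda)=\tau^{-1}\rho(\lambda)\tau$ for all $\lambda\in\pi_1(E)$;
\item the image of $\rho$ contains a nonzero translation.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $\langle\beta\rangle$ for the map $u\mapsto qu+\beta$. Set
\[
a=qT^{L+1}-1,\qquad a'=qT^L-1,\qquad d=T^{L+1}-T^L,
\]
\[
b=T^{L+1}a'-zd,\qquad b'=T^La-zd .
\]
Then $a-a'=qd$ and $b'-b=d$. Multiplying \eqref{eq:z} by $T^{2L+1}$ gives
\[
(1+z^2)d=z\big(qT^{2L+1}-(q+1)T^{L+1}+1\big),
\]
which says that $d=z(b-a)$.

Let $\mathsf a,\mathsf a',\mathsf b,\mathsf b'$ be $\langle a\rangle,\langle a'\rangle,\langle b\rangle,\langle b'\rangle$, and let $\mathsf d$ be the translation by $d$. Since $\mathsf{aba}^{-1}=\langle b+z(b-a)\rangle$, these three identities give
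\begin{equation}\label{eq:rel}
\mathsf a'^{-1}\mathsf a=\mathsf d,\qquad \mathsf{aba}^{-1}=\mathsf b',\qquad \mathsf a'\mathsf b'=\mathsf{ab}.
\end{equation}
Let $\theta(u)=Tu$ and $\tau=\mathsf d\theta$. For $i\ge0$, define
\[
g_{2i+1}=\theta^i\mathsf a'^{-1}\theta^{-i},\qquad g_{2i+2}=\theta^i\mathsf a\,\theta^{-i}.
\]
We have $\theta\langle\beta\rangle\theta^{-1}=\langle T\beta\rangle$ and $\mathsf d\langle\beta\rangle\mathsf d^{-1}=\langle\beta-zd\rangle$. Hence
\begin{equation}\label{eq:ends}
\mathsf d\,g_{2L+2}\,\mathsf d^{-1}=\mathsf b',\qquad \mathsf d\,g_{2L+3}\,\mathsf d^{-1}=\mathsf b^{-1}.
\end{equation}

Label the strands at height $0$ by $g_1,\dots,g_{2L+1}$, and label the two strands created in (M1) by $\mathsf b,\mathsf b^{-1}$. We follow the labels through (M2) using \eqref{eq:hurwitz}. First, $g_2=\mathsf a$ moves to the right and replaces $g_i$ by $\mathsf ag_i\mathsf a^{-1}$ for $3\le i\le2L+1$. Next, by \eqref{eq:rel}, the two crossings $\sigma_{2L+1}$ act as
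\[
(\mathsf a,\mathsf b)\mapsto(\mathsf b',\mathsf a)\mapsto(\mathsf a',\mathsf b').
\]
Finally, $\mathsf a'$ moves back and conjugates the middle labels by $\mathsf a'^{-1}$. The labels are now
\[
\mathsf a'^{-1},\quad \mathsf a',\quad \mathsf dg_3\mathsf d^{-1},\ \dots,\ \mathsf dg_{2L+1}\mathsf d^{-1},\quad \mathsf b',\quad \mathsf b^{-1}.
\]
The first two are mutually inverse, as (M3) requires. By \eqref{eq:ends}, position $i$ at height $1$ carries the label $\mathsf dg_{i+2}\mathsf d^{-1}=\tau g_i\tau^{-1}$.

We can therefore label the diagram between heights $j$ and $j+1$ by conjugating all these labels by $\tau^j$. This defines $\rho$ and proves the first two claims. The third follows from $g_1g_2=\mathsf d$.
\end{proof}

\begin{lemma}\label{lem:cover}
There are a regular covering $p\colon\hat\Omega\to\Omega$ with group $\Z$, generated by $\Delta$, a lift $\hat f$ of $f$, and a nonzero $\Q$-linear map $\chi\colon H_1(\hat\Omega)\to\mathbb K$ such that:
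\begin{enumerate}
\item $p_*\colon H_1(\hat\Omega)\to H_1(\Omega)$ is zero;
\item $\chi\circ\Delta_*=(1+z)\chi$ and $\chi\circ\hat f_*=t\chi$;
\item for every bounded $Y\subseteq\Omega$, the values of $\chi$ on cycles in $p^{-1}(Y)$ lie in $t^{-k}R$ for some $k$.
\end{enumerate}
\end{lemma}
\begin{proof}
Define $\Pi\colon\Omega\to E$ by $\Pi(x)=\big((x_1,x_2)/\norm{x},\,\log_2\norm{x}\big)$. When $n=3$ and $x_3\le0$, use $(x_1,x_2)/\norm{(x_1,x_2)}$ as the first component instead. This is possible because the negative $x_3$-axis belongs to $\Gamma$. The map $\Pi$ is continuous and turns $f$ into lowering the height by one. It has the right inverse $\Xi(\cdot,\cdot,y)$ for fixed $y$, with $y=1$ when $n=3$. Thus $\Pi$ is onto on fundamental groups, and we regard $\rho$ as a representation of $\pi_1(\Omega)$, based on the invariant ray over the base line.

The multiplier of $\rho(\lambda)$ is $q^{\nu(\lambda)}$. Since $q$ has infinite order, this defines a homomorphism $\nu$ onto $\Z$, and $\nu\circ f_\#=\nu$. Let $\hat\Omega$ be the covering with fundamental group $\ker\nu$, and let $\hat f$ be the lift of $f$ that preserves the lifted base ray. By (F1), $H_1(\Omega)$ is one-dimensional, so $\nu$ induces an isomorphism $H_1(\Omega)\to\Q$. This proves the first claim.

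On $\ker\nu$, the representation takes values in the translations. It therefore induces $\chi$, which is nonzero by Lemma~\ref{lem:rep}. A suitable generator $\Delta$ acts through conjugation by a loop with $\nu=1$, which multiplies translations by $q$. The lift $\hat f$ acts through $g\mapsto\tau^{-1}g\tau$, which multiplies them by $t$. This proves the second claim.

For the third, let $\Pi(Y)$ lie below the integer height $h_0$. The meridians below that height have labels $\tau^jg\tau^{-j}$, where $j\le h_0$ and $g$ ranges over a finite set. Such a label moves the fixed point $u_0$ of $\tau$ by $T^j(g(u_0)-u_0)$, and its multiplier is a unit of $R$. For some $k$, all these labels therefore map $u_0+t^{-k}R$ onto itself. A loop in $p^{-1}(Y)$ projects to a conjugate of a product of these meridians and their inverses. Its value under $\chi$ is thus a power of $q$ times an element of $t^{-k}R$.
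\end{proof}

\subsection{The lower bound}

\begin{theorem}\label{thm:lower}
For the safe set \eqref{eq:obstacle}, every bounded $m$-step safe ROA $S$ with $K_0\subseteq\Int S$ satisfies $b_1(S)\ge L-m$.
\end{theorem}
\begin{proof}
Let $Y=S\cap\Omega$ and $\hat Y=p^{-1}(Y)$. Then $f^m(Y)\subseteq Y$. We also write $\chi$ for the induced map on $H_1(\hat Y)$.

\emph{Step 1: if $\xi\in H_1(Y)$ vanishes in $H_1(S)$ and in $H_1(\Omega)$, then $f^m_*\xi=0$ in $H_1(Y)$.}
Let $N=S\setminus\Gamma_{[-1,\infty]}$. Since $S$ avoids $\Gamma_{[0,\infty]}$, its image $f^m(S)$ avoids $\Gamma_{[-m,\infty]}$, so $f^m(S)\subseteq N$. Hence $f^m_*\xi$ vanishes in $H_1(N)$ and in $H_1(\Omega)$.

We have $N\cap\Omega=Y$. Because $K_0\subseteq\Int S$, the union $N\cup\Omega$ equals $\Sph^n\setminus\Gamma_{[-1,\infty]}$ and is covered by the interiors of $N$ and $\Omega$. By (F1), $H_2(N\cup\Omega)=0$. The Mayer--Vietoris sequence shows that $H_1(Y)\to H_1(N)\oplus H_1(\Omega)$ is injective, which proves the claim.

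\emph{Step 2: a lattice.}
Let $\Lambda\subseteq\mathbb K$ be the $\Q[[z]]$-module generated by $\chi(H_1(\hat Y))$. By Lemma~\ref{lem:cover}, $t^m\Lambda\subseteq\Lambda$ and $\Lambda\subseteq t^{-k}R$ for some $k$.

Take a cycle $\xi_0$ in $\hat\Omega$ with $\chi(\xi_0)\ne0$. As $S$ is a neighborhood of the origin, $\hat f^j(\xi_0)$ lies in $\hat Y$ for all large $j$. Thus $t^j\chi(\xi_0)\in\Lambda$ for all large $j$. Since $\ord z=L$, the elements $1,t,\dots,t^{L-1}$ generate $R$ over $\Q[[z]]$. Hence $\Lambda$ contains some $\Lambda_0=t^{k'}R$, necessarily with finite codimension over $\Q$.

Let $u\in R$ be nonzero with $u\Lambda\subseteq\Lambda$. Computing $\dim_\Q\Lambda/u\Lambda_0$ once through $\Lambda_0$ and once through $u\Lambda$ gives $\dim_\Q\Lambda/u\Lambda=\ord u$. In particular,
\begin{equation}\label{eq:dims}
\dim_\Q\Lambda/z\Lambda=L,\qquad\dim_\Q\Lambda/t^m\Lambda=m .
\end{equation}

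\emph{Step 3: a rank count.}
Let $F$ be multiplication by $t^m$ on $\Lambda/z\Lambda$. Its cokernel is a quotient of $\Lambda/t^m\Lambda$. By \eqref{eq:dims}, $\operatorname{rank}F\ge L-m$.

On the other hand, $\chi$ maps $H_1(\hat Y)$ onto $\Lambda/z\Lambda$. Let $H$ be the kernel of $H_1(\hat Y)\to H_1(S)$, which has codimension at most $b_1(S)$. For $\xi\in H$, the class $p_*\xi\in H_1(Y)$ also vanishes in $H_1(\Omega)$, by Lemma~\ref{lem:cover}. Step 1 gives $p_*\hat f^m_*\xi=0$ in $H_1(Y)$. By (F2), $\hat f^m_*\xi=(\Delta_*-1)\xi'$ for some $\xi'\in H_1(\hat Y)$. Applying $\chi$, we get
\[
t^m\chi(\xi)=z\chi(\xi')\in z\Lambda .
\]
Thus $F$ vanishes on the image of $H$, and $\operatorname{rank}F\le b_1(S)$.
\end{proof}

\section{Safe ROAs Attaining the Bound}\label{sec:upper}

In this section, we show that Theorem~\ref{thm:lower} is sharp. We slide the boundary of a large round ball along the tube, moving as many of its crossings as possible off the unsafe part, and then drill out the unsafe pieces that remain.

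\begin{theorem}\label{thm:upper}
For the safe set \eqref{eq:obstacle}, every $m\in\mathbb N$, and every compact $K\subseteq\D$, there is a compact $m$-step safe ROA $S\supseteq K$ with $f^m(S)\subseteq\Int S$ and $b_1(S)=\max\{L-m,0\}$. If $m\ge L$, then $S$ is a ball.
\end{theorem}
\begin{proof}
Consider a homeomorphism of the tube that changes only $s$, is the identity for large $\norm{v}$, and commutes with $f^m$. It changes $s$ by a bounded amount, so it extends by the identity to a homeomorphism of $\R^n$ that commutes with $f^m$. Extend $\kappa$ to a continuous function of compact support on $\R^2$, and apply this observation to $s\mapsto s-\kappa(v)$. We may then assume that
\[
\R^n\setminus\D=\{s\ge0,\ \norm{v}\le1\}.
\]

Choose $\delta\in(0,\frac13)$ such that $K$ avoids $\{s\ge-3\delta,\ \norm{v}\le1+3\delta\}$. Choose an integer $k\ge-s_1$ with $K\subseteq2^k\B_n$. By \eqref{eq:I}, the ball $2^k\B_n$ meets the tube in $\{s\in I+k\}$.

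Let $j=\min\{m,L\}$. By \eqref{eq:spread}, $s_{2j+1}-s_1<m$. Hence there is an increasing homeomorphism $\phi$ of $\R$ with $\phi(s+m)=\phi(s)+m$ and
\[
\phi(s_1+k)=-3\delta,\qquad\phi(s_{2j+1}+k)=-2\delta .
\]
If $j<L$, then $j=m$, and \eqref{eq:spread} also gives $\phi(s_{2j+2}+k)>m-3\delta>0$.

Let $\zeta\colon\R^2\to[0,1]$ be continuous, equal to one for $\norm{v}\le1+2\delta$ and to zero for $\norm{v}\ge1+3\delta$. Let $\Psi$ be the homeomorphism of $\R^n$ given in the tube by
\[
s\mapsto(1-\zeta(v))\,s+\zeta(v)\,\phi(s).
\]
The ball $B=\Psi(2^k\B_n)$ satisfies $f^m(B)\subseteq\Int B$. It contains all tube points with $s\le-3\delta$, because $\Psi$ sends $s_1+k$ to a value of at least $-3\delta$. Every other point of $K$ is fixed by $\Psi$. Hence $K\subseteq B$.

Take a continuous strictly increasing function $r\colon\R\to(1,1+\delta)$, and set
\[
U=\{s>-\delta,\ \norm{v}<r(s)\},\qquad S=B\setminus U .
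\]
Then $S$ is compact and $K\subseteq S\subseteq\D$. Since $f^{-m}(\overline U)\subseteq U$, we have $f^m(S)\subseteq\Int S$.

The part of $B$ in $\{s>-2\delta,\ \norm{v}<1+2\delta\}$ is the disjoint union of the products
\[
\Sigma\times\phi([s_{2i},s_{2i+1}]+k)\times\{\norm{v}<1+2\delta\},\qquad j<i\le L .
\]
Here $\Sigma=\Sph^{n-3}$ for $n\ge4$ and $\Sigma=\{1\}$ for $n=3$, so $\Sigma$ is connected. In each product, $U$ removes a concentric open disc from the last factor. Excision and the K\"unneth formula give $\dim H_2(B,S)=L-j$. As $B$ is contractible, $b_1(S)=L-j$. If $j=L$, nothing is removed and $S=B$.
\end{proof}

\section{General Systems: Lyapunov and Zubov Functions}\label{sec:general}

In this section, we transfer the construction to nonlinear systems. We start with a classical conjugacy, whose proof we recall because we need smoothness away from the origin.

\begin{lemma}\label{lem:conj}
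If $\det Df(0)>0$, there is a homeomorphism $\Theta\colon\D_0\to\R^n$ that fixes the origin, is a diffeomorphism away from it, and satisfies $\Theta\circ f=\Theta/2$.
\end{lemma}
\begin{proof}
The maps $x\mapsto f(rx)/r$ join $f$ to $Df(0)$ as $r\downarrow0$. By scaling and the connectedness of the matrices of positive determinant, $Df(0)$ is joined to $x\mapsto x/2$ through invertible matrices of spectral radius less than one. We obtain a smooth family $f_r$, $r\in[0,1]$, of maps satisfying Assumption~\ref{ass}.

Choose small Lyapunov ellipsoids $B_r$ depending smoothly on $r$. The orbit space of the punctured DOA of $f_r$ is the shell $B_r\setminus f_r(\Int B_r)$ with its boundary spheres glued by $f_r$. These closed manifolds are the fibers of a proper submersion onto $[0,1]$, which is trivial by Ehresmann's theorem. Lifting a trivialization gives a smooth conjugacy between the punctured DOAs. It extends to a homeomorphism at the origin, because on both sides the forward iterates of a compact fundamental domain shrink to the origin and their tails cover punctured neighborhoods of it.
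\end{proof}

\begin{theorem}\label{thm:main}
Let $n\ge3$, let $f$ satisfy Assumption~\ref{ass} with $\det Df(0)>0$, and let $L\in\mathbb N$. There is an obstacle $\mathcal O\subseteq\D_0\setminus\{0\}$, diffeomorphic to $\Sph^{n-3}\times\B_3$, such that the following hold for $\mathcal X=\R^n\setminus\mathcal O$.
\begin{enumerate}
\item The safe DOA $\D$ is diffeomorphic to $\R^n$.
\item There is a compact $K_0\subseteq\D$ such that, for every $m\in\mathbb N$, every compact $m$-step safe ROA $S$ with $K_0\subseteq\Int S$ satisfies $b_1(S)\ge L-m$.
\item For every $m\in\mathbb N$,
\[
\mathfrak b_m(\D)=\max\{L-m,0\},
\]
and $\D$ can be exhausted by $f^m$-invariant balls if and only if $m\ge L$.
\end{enumerate}
\end{theorem}
\begin{proof}
Pull back the sets $\mathcal O$ and $K_0$ of Section~\ref{sec:obstacle} by $\Theta$. Then $\Theta$ identifies the two safe DOAs and their compact $m$-step safe ROAs. The last two claims follow from Theorems~\ref{thm:lower} and~\ref{thm:upper}.

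The map in Proposition~\ref{prop:trivial} is the identity near the origin, so its conjugate by $\Theta$ is a diffeomorphism $\D\to\D_0$. Finally, $\D_0$ is the stable manifold of a hyperbolic sink, and hence is diffeomorphic to $\R^n$ \cite{smale}.
\end{proof}

\begin{corollary}\label{cor:critical}
In the setting of Theorem~\ref{thm:main}, let $m<L$, and let $V\in C^1(\D)$ be proper with $V\circ f^m\le V$. Then the critical values of $V$ are unbounded. If $V$ is a smooth Morse function, it has infinitely many critical points of index one and infinitely many of index two.
\end{corollary}
\begin{proof}
For $c>\max_{K_0}V$, the set $S_c=\{V\le c\}$ has $H_1(S_c)\ne0$. Suppose that $V$ has no critical value in $[c,\infty)$. Choose a smooth vector field along which $V$ has derivative at most $-1$ on $\{V\ge c\}$. Following it to level $c$ retracts $\D$ onto $S_c$, which contradicts $H_1(\D)=0$.

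Now let $V$ be Morse and let $c$ be a large regular value. The space $H_1(S_c)$ is finite-dimensional and $H_1(\D)=0$, so $H_1(S_c)\to H_1(S_{c'})$ is zero for some regular value $c'>c$. Both spaces are nonzero, so this map is neither injective nor surjective. Passing from $S_c$ to $S_{c'}$ therefore attaches at least one $2$-cell and at least one $1$-cell \cite[Ch.~6]{hirsch}.
\end{proof}

\begin{corollary}\label{cor:zubov}
In the setting of Theorem~\ref{thm:main}, for all admissible weights,
\[
b_1(\{\W\le c\})\ge L-1\qquad\text{whenever }\max_{K_0}\W<c<1 .
\]
If $L\ge2$ and the weights are smooth on $\mathcal X$, then $\W$ has infinitely many critical points in $\D$, with critical values accumulating at one.
\end{corollary}
\begin{proof}
Combine Lemma~\ref{lem:value} with Theorem~\ref{thm:main} and Corollary~\ref{cor:critical}, taking $m=1$.
\end{proof}

\begin{remark}
The verification procedure of \cite{source} returns a compact safe ROA $\{x\in\mathbb X:W_N(x)\le w_2\}$, where $W_N$ is a network and $\mathbb X$ is the compact training set. Suppose that $K_0\subseteq\Int\mathbb X$, that $|W_N-\W|\le\eta$ on $K_0$, and that $w_2>\max_{K_0}\W+\eta$. Then this ROA has at least $L-1$ independent loops, however the network was trained. Similarly, consider a coercive convex function composed with a homeomorphism of $\R^n$. Its sublevel sets are contractible, so for $L\ge2$ none of them is a safe ROA containing a neighborhood of $K_0$.
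\end{remark}

\section{Examples}\label{sec:examples}

In this section, we apply Theorem~\ref{thm:main} in three concrete settings.

\subsection{Two round obstacles}

Fix any two disjoint round balls in $\R^3\setminus\{0\}$, and fix $L\ge2$. By the disc theorem \cite[Ch.~8, Sec.~3]{hirsch}, a compactly supported diffeomorphism $\Phi$ of $\R^3\setminus\{0\}$ carries the two components of \eqref{eq:obstacle} onto them. Set $\Phi(0)=0$ and
\[
f(x)=\Phi\big(\Phi^{-1}(x)/2\big).
\]
This is the time-one map of a smooth, globally exponentially stable flow. With the two round obstacles, all conclusions of Section~\ref{sec:general} hold for $f$. The knotting can thus be placed entirely in the dynamics.

\subsection{A polynomial system with bounded DOA}

The Euler discretization of $\dot x=-x+\norm{x}^2x$ with step $1/2$ is
\[
f(x)=\tfrac12(1+\norm{x}^2)\,x .
\]
It satisfies Assumption~\ref{ass}, preserves orientation, and has the open unit ball as its DOA. For $n\ge3$, the obstacle, the loops, and the critical points of Corollary~\ref{cor:zubov} all lie in $\B_n$. Restricting attention to a bounded training set therefore does not remove the obstruction.

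\subsection{A four-dimensional power system}

The two-generator model in \cite{source} has the form $f(x)=x+0.05\,G(x)$, and its parameters give $\norm{DG}_\infty\le2.5$ everywhere. Since $0.05\cdot2.5<1$, the map $f$ is an orientation-preserving diffeomorphism of $\R^4$. Every eigenvalue $\mu$ of $DG(0)$ solves $\mu^2+d\mu+k=0$, where $d\in[0.4,0.5]$ and $k\in[1,2]$ are Rayleigh quotients of the damping and stiffness matrices. Hence
\[
|1+0.05\mu|^2=1-0.05\,d+0.0025\,k<1 .
\]
Theorem~\ref{thm:main} applies, with a single connected obstacle diffeomorphic to $\Sph^1\times\B_3$ for each $L$.

\section{Conclusion}\label{sec:conclusion}

In this paper, we compared the topology of a safe DOA with that of its invariant estimates, for smooth invertible discrete-time systems with an exponentially stable equilibrium. Invariant balls approximate compact parts of a connected safe DOA in volume, and they exhaust a simply connected planar one. In dimension three and higher, every orientation-preserving system admits obstacles that leave the safe DOA diffeomorphic to $\R^n$ but force exactly $\max\{L-m,0\}$ loops on the simplest large $m$-step estimates. No choice of weights in the Zubov equation removes these loops.

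Our obstacles are constructed from the dynamics, and we do not claim that typical obstacles behave in this way. Future work includes deciding whether a single convex obstacle can have the same effect for a linear system, and bounding the complexity of the coordinate change in Theorem~\ref{thm:volume}.

\end{document}
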